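# Bounds for kernel-based evaluation of randomly perturbed policies in stabilizable systems, optimal up to polynomial factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute bounds on the $T$-stage return of a policy from a batch of transitions of a deterministic Lipschitz system with bounded states and continuous actions. The system must be stabilizable with a known gain, but the evaluated policy may be unstable or chaotic. The bounds hold in mean square over a small Gaussian perturbation of the policy's parameters, which is drawn once and is known. They consist of a variance, obtained by simulating the kernel model, and a remainder that is polynomial in $T$.

This variance is also a lower bound on every instance. Consider any estimator that uses a polynomially coarser sample and must allow for twice the Lipschitz constants. For a fixed initial state, its mean square error is at least the variance, up to a similar remainder. For an arbitrary initial distribution on a convex state space, the same holds up to a factor $O(T^4)$ in fixed dimension. When independent trajectories rarely come close, polynomially many transitions suffice in fixed dimension, however chaotic the system.

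## 1 Introduction

Fonteneau, Murphy, Wehenkel and Ernst [1] look for computable error bounds for the kernel-based estimator of Ormoneit and Sen [2] in deterministic systems. Their bound is quadratic in the horizon $T$, but it contains the product $L_kb$ of the Lipschitz constant of the weights and the bandwidth. For their step from (30) to (35), $L_k$ must control the sum of the variations of all the weights. It is then at least of order $1/b$, so the bound does not vanish with $b$.

Other bounds under Lipschitz assumptions grow exponentially in $T$ when the Lipschitz constant exceeds one [3, 4], or require a Lipschitz bound on the value function [5]. The tightest worst-case bounds are NP-hard to compute [6], and they may need exponentially many transitions to be informative (Remark 4.6). Guarantees for learned models of chaotic systems [7, 8] assume differentiability, together with shadowing or structural stability.

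We give a bound that is computable in polynomial time and that is small, up to polynomial factors, whenever any valid bound can be. We need two things beyond the assumptions of [1]: the system is stabilizable through continuous actions, and the guarantee concerns most policies near a given one. Section 3 shows that, for a fixed initial state, the right error bar is the spread of the returns simulated by the kernel model. Section 4 shows that, for a random initial state, only the spread created *after two independent trajectories have met* counts. In this setting, what makes evaluation hard is a collapse of the state distribution followed by sensitivity.

Several ideas are borrowed. Perturbing the instance is smoothed analysis [9]. Absorbing a stabilizing control into noise is a generalized coupling [10], and noise is combined with stabilization in imitation learning [11]. Writing a variance as the overlap of two replicas is common in the study of disordered systems [12]. The spread of noisy simulations is used as an error indicator in [13, 14], and the term "artificial trajectory" comes from [15].

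## 2 Problem statement

The state space $\mathcal X$ is a closed subset of the unit ball of $\mathbb R^d$, the action space is $\mathcal U=\mathbb R^m$, and $\mathcal Z=\mathcal X\times\mathcal U$. Norms of vectors are Euclidean. For $t=0,\dots,T-1$, the system moves to $x_{t+1}=f(x_t,u_t)$ and pays $\rho(x_t,u_t)$. The state $x_0$ has a known law $\mu$. Both $f$ and $\rho$ are observed only through an arbitrary sample
$$\mathcal F=\{(x^l,u^l,r^l,y^l)\}_{l=1}^n,\qquad y^l=f(x^l,u^l),\quad r^l=\rho(x^l,u^l).$$
A nominal policy $h(t,x)$ and a resolution $\alpha>0$ are given.

**Assumption 2.1 (Lipschitz continuity).** The maps $f$, $\rho$ and $h(t,\cdot)$ are Lipschitz with known constants $L_f$, $L_\rho$, $L_h$, and $|\rho|\le A_\rho$.

**Assumption 2.2 (Stabilizability at level $e=L_f\alpha$, with known gain $\Gamma$).** There are a set $\mathcal T\subset\mathcal X^2$ containing the diagonal and a measurable map $c:\mathcal X^2\to\mathcal U$ such that, for all $(x,z)\in\mathcal T$, $v\in\mathcal U$ and $x^+,z^+\in\mathcal X$:

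- $|x-z|+|c(x,z)|\le\Gamma e$;
- if $|x^+-f(x,v+c(x,z))|+|z^+-f(z,v)|\le e$, then $(x^+,z^+)\in\mathcal T$.

Both assumptions are in force throughout. The feedback $c$ need not be known and is unrelated to $h$.

For example, let $f(x,u)=\Pi(Mx+N(g(x)+u))$, where $g$ is any Lipschitz map, $\Pi$ is a 1-Lipschitz map into $\mathcal X$, and $\|M+NK\|\le\lambda<1$ for some matrix $K$. Assumption 2.2 then holds at every level, with $c(x,z)=K(x-z)+g(z)-g(x)$ and $\mathcal T=\{|x-z|\le e/(1-\lambda)\}$.

**Definition 2.3 (Perturbed policy and its return).** Fix $\sigma>0$. Let $\theta=(a_t,G_t)_{t<T}$, where $a_t\in\mathbb R^m$ and $G_t\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,\sigma^2)$ entries. Set
$$h_\theta(t,x)=h(t,x)+a_t+G_tx,\qquad J(\theta)=\mathbb E_{x_0\sim\mu}\sum_{t<T}\rho\big(x_t,h_\theta(t,x_t)\big).$$

The parameter $\theta$ is drawn after the sample is fixed and is revealed to the estimator. The policy $h_\theta$ is deterministic, and the target is its own return $J(\theta)$. We abbreviate
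$$B=TA_\rho,\qquad \Delta=\Gamma L_f\alpha,\qquad \Lambda=1+L_h+\sigma\sqrt{md}.$$

Our benchmark is the following.

**Definition 2.4 (Best possible error on an instance).** Let $\mathcal D\subset\mathcal Z$ be finite and $0<\ell\le\sigma$. Let $\Psi$ be the set of 2-Lipschitz maps $\psi:\mathcal Z\to\mathcal Z$ that fix each point of $\mathcal D$ and move no point by more than $\ell$. Let $J_\psi$ be the return in the system $(f\circ\psi,\rho\circ\psi)$. Define
$$\mathcal R(\mathcal D,\ell)=\inf_{\hat J}\ \sup_{\psi\in\Psi}\ \mathbb E\big(\hat J(\theta)-J_\psi(\theta)\big)^2 .$$
Let $q$ be the probability that some state–action pair on the true trajectory of $h_\theta$ lies within $\ell$ of $\mathcal D$.

All these systems produce the same transitions at $\mathcal D$, and their Lipschitz constants are at most $2L_f$ and $2L_\rho$. If $f$ is stabilizable at a level $3e\ge3L_f\ell$ with gain $\Gamma$, they are stabilizable at level $e$ with gain $3\Gamma$. Any estimator that uses the transitions at $\mathcal D$ therefore has worst-case mean square error at least $\mathcal R$ over such systems. For a random $\psi\in\Psi$ independent of $\theta$, and any side information $\mathcal S$,
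$$\mathcal R(\mathcal D,\ell)\ge\mathbb E\operatorname{Var}(J_\psi\mid\theta,\mathcal S).\tag{1}$$

We use two facts about Gaussian laws. First, if $\Sigma_1,\Sigma_2\succeq\lambda I$, Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(m_1,\Sigma_1),\mathcal N(m_2,\Sigma_2)\big)\le\frac{|m_1-m_2|}{2\sqrt\lambda}+\frac{\|\Sigma_1-\Sigma_2\|_F}{2\lambda}.\tag{2}$$
Second, a Gaussian action $u$ with covariance at least $\frac34\sigma^2I$ satisfies, for every $u'$,
$$\mathbb P(|u-u'|\le\ell)\le\ell/\sigma.\tag{3}$$
In particular, $q\le T|\mathcal D|\ell/\sigma$.

## 3 Fixed initial state and open- or closed-loop control policy

Everything in this section remains true when the gains $G_t$ are set to zero, so open-loop sequences of actions are covered. The definitions and lemmas hold for any $\mu$. The theorems assume that $\mu$ is a point mass.

### 3.1 Kernel-based policy evaluation

Choose a bandwidth $0<b\le\sigma/2$, and put
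$$\gamma=\sqrt{1-b^2/\sigma^2},\qquad \bar u_t(x)=h(t,x)+\gamma a_t+G_tx .$$
The variables $w,w_0,w_1,\dots$ are independent with law $\mathcal N(0,b^2I_m)$. Let $l(x,u)$ be the index of the sampled pair nearest to $(x,u)$, with ties broken by index.

**Definition 3.1 (Kernel-based estimator).** Let $k_l(x,u)=\mathbb P(l(x,u+w)=l)$. Set $\tilde J_0=0$ and
$$\tilde J_{T-t}(x)=\sum_{l=1}^n k_l\big(x,\bar u_t(x)\big)\big(r^l+\tilde J_{T-t-1}(y^l)\big),\qquad \mathfrak K(\theta)=\int\tilde J_T\,d\mu .$$

**Definition 3.2 (Artificial trajectory).** Draw $z_0\sim\mu$ and iterate
$$v_t=\bar u_t(z_t)+w_t,\qquad l_t=l(z_t,v_t),\qquad z_{t+1}=y^{l_t}.$$
Its return is $\hat R=\sum_t r^{l_t}$, so that $\mathfrak K(\theta)=\mathbb E[\hat R\mid\theta]$. A step is *uncovered* if $|(z_t,v_t)-(x^{l_t},u^{l_t})|>\alpha$. Let $\pi$ be the probability, over $\theta$ as well, that some step is uncovered. Define
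$$W=\mathbb E\operatorname{Var}(\hat R\mid\theta),\qquad \eta=\frac{L_\rho(\alpha+\Delta)}{A_\rho}+\frac{T\Lambda\Delta}{b}+\pi .$$

One artificial trajectory costs $T$ nearest-neighbor searches. By Hoeffding's inequality, $O(\varepsilon^{-2})$ of them give $\mathfrak K/B$, $W/B^2$ and $\pi$ within $\varepsilon$, at any fixed confidence level.

The proofs use two more processes.

- A *patched* trajectory is an artificial trajectory that uses the true $f$ and $\rho$ at uncovered steps. The two differ with probability at most $\pi$.
- A *dithered* trajectory follows the true system with actions $u_t=\bar u_t(x_t)+w_t$. It is the true trajectory for the parameter $\theta^*=(\gamma a_t+w_t,G_t)_t$. The pair $(\theta,\theta^*)$ is exchangeable.

For a dithered trajectory started from $x$ at time $t$, with remaining return $R$, put
$$V_t(x)=\mathbb E[R\mid\theta],\qquad\omega_t(x)=\mathbb E\operatorname{Var}(R\mid\theta),\qquad V_T=\omega_T=0 .$$
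Define $\bar V_t$ and $\bar\omega_t$ in the same way for patched trajectories. For random variables in $[-B,B]$ we have
$$|\operatorname{Var}R-\operatorname{Var}R'|\le4B\,\mathbb E|R-R'|.\tag{4}$$

The first lemma compares the model with the dithered system.

**Lemma 3.3.** For all $t$ and $(x,z)\in\mathcal T$,
$$\mathbb E|V_t(x)-\bar V_t(z)|\le B\eta,\qquad|\omega_t(x)-\bar\omega_t(z)|\le4B^2\eta .$$

**Proof.** Fix $\theta$, and run a dithered trajectory from $x$ and a patched one from $z$. Suppose that $(x_s,z_s)\in\mathcal T$. Then $u_s$ and $v_s+c(x_s,z_s)$ are Gaussian with covariance $b^2I$, and their means differ by at most $(1+L_h+\|G_s\|)\Delta$. Couple them maximally.

If they coincide, Assumption 2.2 gives $(x_{s+1},z_{s+1})\in\mathcal T$, because $|z_{s+1}-f(z_s,v_s)|\le L_f\alpha$. The two rewards then differ by at most $L_\rho(\alpha+\Delta)$. After a failure, let the trajectories run independently.

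By (2), the probability of a failure, averaged over $\theta$, is at most $T\Lambda\Delta/(2b)$. The returns therefore satisfy
$$\mathbb E|R-\bar R|\le TL_\rho(\alpha+\Delta)+BT\Lambda\Delta/b\le B\eta .$$
This gives the first claim. The second follows from (4), applied given $\theta$. ■

The second lemma removes the dither.

**Lemma 3.4.**
$$\mathbb E\big(J(\theta)-\mathfrak K(\theta)\big)^2\le\mathbb E\operatorname{Var}\big(J(\theta^*)\mid\theta\big)+12B^2\eta .$$

**Proof.** Let $PJ(\theta)=\mathbb E[J(\theta^*)\mid\theta]=\int V_0\,d\mu$. The operator $P$ is the Ornstein–Uhlenbeck operator in the offsets $a_t$. It is self-adjoint on $L^2$, with eigenvalues $\gamma^k\in[0,1]$. Hence $\langle J,PJ\rangle\ge\|PJ\|^2$, and
$$\|J-PJ\|^2\le\|J\|^2-\|PJ\|^2=\mathbb E\operatorname{Var}(J(\theta^*)\mid\theta).$$
Lemma 3.3 with $x=z$ gives $\mathbb E|PJ-\mathfrak K|\le B\eta+2B\pi\le3B\eta$. Finally, $(J-\mathfrak K)^2\le(J-PJ)^2+4B|PJ-\mathfrak K|$. ■

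**Theorem 3.5 (Bounds on the return from a fixed initial state).** Let $\mu$ be a point mass.

(i) $\mathbb E(J(\theta)-\mathfrak K(\theta))^2\le W+24B^2\eta$.

(ii) Given $\theta$, draw $\theta^*$. Then draw $N$ independent artificial returns $\hat R_1,\dots,\hat R_N$ with $\theta^*$ in place of $\theta$. With probability at least $1-\frac2{N+1}-\eta$ over $\theta$ and these draws,
$$\min_i\hat R_i-B\eta\ \le\ J(\theta)\ \le\ \max_i\hat R_i+B\eta .$$

**Proof.** (i) Here $\mathbb E\operatorname{Var}(J(\theta^*)\mid\theta)=\omega_0(x_0)$. Lemma 3.3 and (4) give
$$|W-\omega_0(x_0)|\le4B^2\eta+8B^2\pi\le12B^2\eta.\tag{5}$$
Lemma 3.4 concludes.

(ii) By exchangeability, given $\theta^*$, the return $J(\theta)$ is distributed as a dithered return for the parameter $\theta^*$. The coupling of Lemma 3.3 provides an artificial return $\hat R_0$ with $|J(\theta)-\hat R_0|\le B\eta$, except with probability $\eta$. Given $\theta^*$, the variables $\hat R_0,\dots,\hat R_N$ are i.i.d. So $\hat R_0$ lies outside the range of the others with probability at most $2/(N+1)$. ■

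### 3.2 Optimality of the bound

From now on, $C$ denotes constants that depend only on $d+m$.

**Theorem 3.6 (Matching lower bound).** Let $\mu$ be a point mass and $b\le\ell\le\sigma$. For every finite $\mathcal D$,
$$\mathcal R(\mathcal D,\ell)\ge W-CB^2\Big(\eta+q+T^2\ell/\sigma+T\sqrt{b/\ell}\Big).$$

**Proof.** Put $b'=\sqrt{b\ell}/2$. Tile $\mathbb R^{d+m}$ with cubes of diameter $\ell/2$, using a uniformly random offset. Give each cube $I$ an independent vector $\xi_I\sim\mathcal N(0,b^2I_m)$, and reset it to zero if $|\xi_I|>b'$ or if $I$ meets $\mathcal D$. For $\zeta\in I\cap\mathcal Z$, set
$$\psi(\zeta)=\zeta+\min\{1,\operatorname{dist}(\zeta,\partial I)/b'\}\,(0,\xi_I).$$
The map $\psi-\mathrm{id}$ is 1-Lipschitz, so $\psi\in\Psi$. By (1), $\mathcal R\ge\mathbb E\operatorname{Var}(J_\psi\mid\theta)$.

Replace each $a_t$ by $\gamma a_t$. By (2), this changes the last expectation by at most $B^2\sqrt{mT}\,b^2/\sigma^2\le CB^2T\sqrt{b/\ell}$.

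Now reveal $\xi_I$ when the cube $I$ is first visited. Given $\theta$, this couples the trajectory of the modified system with a dithered trajectory. With $\zeta_t=(x_t,\bar u_t(x_t))$ taken along the latter, the two agree unless one of the following occurs for some $t$:

- $|w_t|>b'$, which has total probability at most $4mTb/\ell$;
- $\zeta_t$ is within $b'$ of a face, which has total probability at most $CT\sqrt{b/\ell}$;
- $\zeta_t$ lies in a cube visited earlier, which has total probability at most $T^2\ell/\sigma$ by (3);
- $|w_t|\le b'$ and the cube of $\zeta_t$ meets $\mathcal D$. Then $(x_t,u_t)$ is within $\ell$ of $\mathcal D$, which has total probability at most $q$.

By (4), $\mathcal R\ge\omega_0(x_0)-CB^2(q+T^2\ell/\sigma+T\sqrt{b/\ell})$. Equation (5) concludes. ■

To combine the two theorems, let $0<\varepsilon\le1/2$. Suppose that a competing sample $\mathcal D$ has $q\le\varepsilon$ at a scale $\ell\le\varepsilon\sigma/T^2$, and take $b=\varepsilon^2\ell/T^2$. Suppose also that $\pi\le\varepsilon$ at a resolution $\alpha$ smaller than $\ell$ by a suitable polynomial factor. Then
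$$\mathbb E(J-\mathfrak K)^2\le W+O(\varepsilon)B^2\le\mathcal R(\mathcal D,\ell)+O(\varepsilon)B^2 .$$

## 4 Random initial state and closed-loop control policy

The law $\mu$ is now arbitrary, and the random gains $G_t$ are needed. In a chaotic system, $W$ can be large even though the average over initial states is well determined. We therefore keep only a part of it.

### 4.1 Kernel-based policy evaluation

The estimator $\mathfrak K$ is unchanged. Fix $\delta$ with $2\Delta\le\delta\le1$, and put
$$\nu=\frac T{\delta^2}\Big(\frac{\sqrt m\,b^2}{\sigma^2}+\frac{\Lambda\Delta}\sigma\Big).$$

**Definition 4.1 (Variance after a meeting).** Draw $\theta$, and then two conditionally independent artificial trajectories $z$ and $z'$. Let $\hat\tau$ be the first $t<T$ with $|z_t-z'_t|\le2\delta$, or $T$ if there is none. A third trajectory copies $z$ up to the state $z_{\hat\tau}$ and continues with fresh noise. With $\hat R$ and $\hat R''$ the returns of the first and third trajectories, set
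$$W_\delta=\tfrac12\,\mathbb E(\hat R-\hat R'')^2 .$$

This quantity is also computed by simulation, and it equals $W$ when $\mu$ is a point mass.

Its counterpart in the true system uses two dithered trajectories $x$ and $x'$ with independent initial states and the *same* $\theta$ and $(w_t)$. These are two true trajectories of $h_{\theta^*}$. Let $\tau(s)$ be the first $t<T$ with $|x_t-x'_t|\le s$, or $T$ if there is none, and put
$$\Omega(s)=\mathbb E\,\omega_{\tau(s)}(x_{\tau(s)}).$$

For fixed states $x,x'$, the vector $(\bar u_t(x),\bar u_t(x'))$ is Gaussian with covariance $\Sigma(x,x')\otimes I_m$. Here $\Sigma(x,x')$ is the Gram matrix of $\sigma(\gamma,x)$ and $\sigma(\gamma,x')$. Its determinant is at least $\sigma^4\gamma^2|x-x'|^2$, and its trace is at most $4\sigma^2$. Since $\gamma^2\ge3/4$,
$$|x-x'|\ge\delta\ \Longrightarrow\ \Sigma(x,x')\succeq\tfrac16\sigma^2\delta^2I_2.\tag{6}$$
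We write $\mathbf 1$ for the $2\times2$ matrix of ones.

**Lemma 4.2.** $\mathbb E\operatorname{Var}(J(\theta^*)\mid\theta)\le\Omega(\delta)+9B^2\nu$.

**Proof.** Let $Q_t(x,u)=\rho(x,u)+V_{t+1}(f(x,u))$. This function is bounded by $B$ and depends on $\theta$ only through the stages after $t$. Put
$$D_t=Q_t(x_t,u_t)-V_t(x_t),$$
and define $D'_t$ likewise along $x'$. Given $\theta$, $x_0$ and $x_0'$, both sequences are martingale differences in $w_0,w_1,\dots$. Their sums telescope, so that $J(\theta^*)-PJ(\theta)=\int\sum_tD_t\,d\mu(x_0)$. Therefore
$$\mathbb E\operatorname{Var}(J(\theta^*)\mid\theta)=\sum_t\mathbb E[D_tD'_t].$$

Let $\mathcal H_t$ be generated by $x_0$, $x'_0$ and $(a_s,G_s,w_s)_{s<t}$. Orthogonality of the differences also gives
$$\omega_t(x_t)=\mathbb E\Big[\sum_{s\ge t}D_s^2\,\Big|\,\mathcal H_t\Big],\qquad\text{hence}\qquad\Omega(s)=\sum_t\mathbb E\big[\mathbb I_{\{\tau(s)\le t\}}D_t^2\big].\tag{7}$$

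We split each term $\mathbb E[D_tD'_t]$ into two parts.

- On $\{\tau(\delta)\le t\}$, use $D_tD'_t\le(D_t^2+D_t'^2)/2$. By symmetry and (7), these parts sum to at most $\Omega(\delta)$.
- On $\{\tau(\delta)>t\}$, condition on $\mathcal H_t$ and on the parameters of the later stages. The conditional mean of $D_tD'_t$ is the difference between the integrals of $Q_t(x_t,u)Q_t(x'_t,u')$ under two Gaussian laws. These have the same mean, and covariances $(\Sigma+b^2\mathbf 1)\otimes I_m$ and $(\Sigma+b^2I_2)\otimes I_m$, where $\Sigma=\Sigma(x_t,x'_t)$. By (2) and (6), the difference is at most $6\sqrt{2m}\,B^2b^2/(\sigma\delta)^2$. These parts sum to at most $9B^2\nu$. ■

The sample cannot tell how two true trajectories move relative to each other once they are very close. The quantity $\Omega$ does not depend on this, which is why it can be estimated.

**Lemma 4.3.**
$$\Omega(\delta)-B^2(10\eta+28\nu)\ \le\ W_\delta\ \le\ \Omega(3\delta)+B^2(10\eta+28\nu).$$

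**Proof.** Patching the three trajectories of Definition 4.1 changes $W_\delta$ by at most $6B^2\pi$. It turns $W_\delta$ into $\mathbb E\,\bar\omega_{\hat\tau}(z_{\hat\tau})$, where $z$, $z'$ and $\hat\tau$ now refer to patched trajectories.

Once $\theta$ is averaged out, $(x_t,x'_t)$ and $(z_t,z'_t)$ are Markov chains. We start them at the same point and couple them step by step, so that each remains Markov for the joint filtration.

Suppose that $t<\hat\tau$ and that $(x_t,z_t)$ and $(x'_t,z'_t)$ lie in $\mathcal T$. Then $|z_t-z'_t|>2\delta$ and $|x_t-x'_t|>\delta$. Compare
$$(u_t,u'_t)\qquad\text{and}\qquad\big(v_t+c(x_t,z_t),\ v'_t+c(x'_t,z'_t)\big).$$
Their means differ by at most $\sqrt2\Lambda\Delta$. Their covariances are $(\Sigma(x_t,x'_t)+b^2\mathbf 1)\otimes I_m$ and $(\Sigma(z_t,z'_t)+b^2I_2)\otimes I_m$, which differ by at most $\sqrt m(4\sigma^2\Delta+\sqrt2b^2)$ in Frobenius norm.

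By (2), (6) and $\Lambda\ge\sigma\sqrt m$, the two vectors can be made equal except with probability $14\nu/T$. When they are equal, both pairs stay in $\mathcal T$. After a failure, or from time $\hat\tau$ on, the chains run independently.

Outside an event of probability $14\nu$, we thus have
$$(x_{\hat\tau},z_{\hat\tau})\in\mathcal T\qquad\text{and}\qquad\tau(3\delta)\le\hat\tau\le\tau(\delta).$$
Lemma 3.3 then gives
$$|W_\delta-\mathbb E\,\omega_{\hat\tau}(x_{\hat\tau})|\le B^2(10\eta+14\nu).$$
By (7) and the Markov property, $\omega_t(x_t)$ is a supermartingale with values in $[0,B^2]$. Optional stopping at $\hat\tau\wedge\tau(\delta)$ and at $\hat\tau\vee\tau(3\delta)$ yields
$$\Omega(\delta)-14B^2\nu\le\mathbb E\,\omega_{\hat\tau}(x_{\hat\tau})\le\Omega(3\delta)+14B^2\nu .\qquad■$$

**Theorem 4.4 (Bounds on the return for any initial distribution).** For every $\mu$, every sample, $0<b\le\sigma/2$ and $2\Delta\le\delta\le1$,
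$$\mathbb E\big(J(\theta)-\mathfrak K(\theta)\big)^2\le\beta^2,\qquad\text{where}\quad\beta^2=W_\delta+40B^2(\eta+\nu).$$
In particular, $|J(\theta)-\mathfrak K(\theta)|\le\beta/\sqrt p$ with probability at least $1-p$.

**Proof.** Chain Lemmas 3.4, 4.2 and 4.3. The last claim is Markov's inequality. ■

**Corollary 4.5 (Polynomially many transitions).** Let $\varepsilon\in(0,1)$, $M\ge1$ and $\kappa>0$. Suppose that two true trajectories of $h_\theta$ from independent initial states satisfy
$$\mathbb P\Big(\min_{t<T}|x_t-x'_t|\le s\Big)\le\varepsilon+Ms^\kappa\qquad\text{for all }s>0.\tag{8}$$
For fixed $\kappa$, there are $\delta$, $b$ and $\alpha$, inverse polynomial in $T$, $M$, $1/\varepsilon$, $1/\sigma$ and the known constants, with the following property. If Assumption 2.2 holds for this $\alpha$, and the sampled pairs form an $\alpha$-net of
$$\mathcal X\times\big\{|u|\le\sup|h|+\sigma\sqrt{2mT/\varepsilon}\big\},$$
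then $\beta^2=O(\varepsilon)B^2$. For fixed $d+m$, such a net can be chosen of polynomial size.

**Proof.** Take $\delta=(\varepsilon/M)^{1/\kappa}/3$, so that $\Omega(3\delta)\le2\varepsilon B^2$. Take $b=\sigma\delta\sqrt{\varepsilon/(4mT)}$. Choose $\alpha$ so that $2\Delta\le\delta$ and every term of $\eta$ and $\nu$ that is proportional to $\alpha$ is at most $\varepsilon$. Chebyshev's inequality gives $\pi\le\varepsilon$. Apply Lemma 4.3. ■

Condition (8) involves no differentiability, hyperbolicity or mixing. Consider the controlled standard map on the torus,
$$v'=v+g(\phi)+u,\qquad\phi'=\phi+v',$$
embedded in the unit ball of $\mathbb R^4$, with $g$ any Lipschitz function. It is stabilizable at all small levels, and it preserves area under every feedback of $\phi$. Except with probability $O(T\sigma)$, the gains $G_t$ increase the supremum of the state density by a factor of at most 2 over the whole horizon. So (8) holds with $\kappa=2$ and $M=O(T)$ when $\mu$ has a bounded density and $\sigma$ is a small multiple of $\varepsilon/T$.

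**Remark 4.6 (The perturbation cannot be dropped).** On the circle $\mathbb R/\mathbb Z$ with its arc metric, let $f(x,u)=2x+u$, let $\mu$ be uniform, and let $h=0$. Let $\rho(x)\in[0,1]$ be Lipschitz, with $\rho(0)=1$ and mean at most $1/8$. Condition (8) holds by the same density argument. The unperturbed policy has return at most $T/8$.

Now let $2^j\ge2|\mathcal D|$. At least half of the open balls of radius $2^{-j-1}$ around the points $(k2^{-j},0)$ miss $\mathcal D$. On each of these, let $\psi$ be the 2-Lipschitz radial map that collapses the ball of half the radius onto the center. Under $f\circ\psi$, at least a quarter of the initial states reach $0$ by time $j$ and stay there. The return is then at least $(T-j)/4$. For this one policy, any bounds of width below $T/16$ that allow for doubled Lipschitz constants therefore require $2^{\Omega(T)}$ transitions.

### 4.2 Optimality of the bound

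**Theorem 4.7 (Lower bound for any initial distribution).** Let $\mathcal X$ be convex and $b\le\ell\le\sigma$. For every finite $\mathcal D$,
$$W_\delta\le CT^4\,\mathcal R(\mathcal D,\ell)+CB^2\Big[\eta+\nu+T^6\Big(q+\frac\ell\sigma+\sqrt{\frac b\ell}+\frac{\Lambda\delta}\ell\Big)\Big].$$

**Proof.** We hide two kinds of sparse modifications between the points of $\mathcal D$. The first kind merges trajectories that have met. The second gives the merged trajectory a random push. Put $\ell_0=\ell/20$ and $b'=\sqrt{b\ell}/20\le\ell_0$.

*Step 1: a meeting time and a sensitive time.* Let $R_t(\zeta)$ be the remaining return in the true system when the pair at time $t$ is $\zeta$ and $h_\theta$ is used afterwards. It depends only on the parameters of the stages after $t$. With $e$ ranging over $\{0\}\times\mathcal U$, define
$$S_t(\zeta)=\mathbb I_{\{\operatorname{dist}(\zeta,\mathcal D)>\ell\}}\ \sup_{|e|\le b'}\mathbb E\big(R_t(\zeta+e)-R_t(\zeta)\big)^2 .$$

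Write $\zeta_t=(x_t,u_t)$, and let $\tilde u_t$ be the action $u_t$ with $w_t$ redrawn. Then
$$\mathbb E[D_t^2\mid\mathcal H_t]=\tfrac12\,\mathbb E\big[(Q_t(x_t,u_t)-Q_t(x_t,\tilde u_t))^2\mid\mathcal H_t\big].$$
Moreover, $Q_t$ is the conditional mean, given $\theta$, of $R_t$ evaluated at $\theta^*$. Also $\mathbb P(|u_t-\tilde u_t|>b')\le Cb/\ell$. Jensen's inequality and (7) give
$$\Omega(3\delta)\le\sum_{i\le j<T}\mathbb E\big[\mathbb I_{\{|x_i-x'_i|\le3\delta\}}S_j(\zeta_j)\big]+CB^2T(q+b/\ell).$$

The right side involves only true trajectories of $h_{\theta^*}$, so we rename $\theta^*$ as $\theta$. When $|x_i-x'_i|\le3\delta$, we have $|\zeta_i-\zeta'_i|\le3\delta(1+L_h+\|G_i\|)$. This exceeds $\ell_0$ with probability at most $C\Lambda\delta/\ell$. Hence there are times $i\le j$ such that, with
$$\mathcal A=\{|\zeta_i-\zeta'_i|\le\ell_0,\ \operatorname{dist}(\zeta_i,\mathcal D)>\ell\},\qquad H=\mathbb E[\mathbb I_{\mathcal A}S_j(\zeta_j)],$$
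we have
$$H\ge\Omega(3\delta)/T^2-CB^2(q+b/\ell+\Lambda\delta/\ell).\tag{9}$$

*Step 2: the random system.* Partition $\mathcal Z$ into cells $I$ by a grid of cubes of diameter $\ell_0$. For each cell, choose $y_I\in I$ and a push $e_I\in\{0\}\times\mathcal U$ with $|e_I|\le b'$, such that
$$\mathbb I_{\{\operatorname{dist}(y_I,\mathcal D)>\ell\}}\,\mathbb E\big(R_j(y_I+e_I)-R_j(y_I)\big)^2\ge\tfrac12\sup_IS_j.\tag{10}$$
Let $F(\zeta)$ be the mean of $S_j(\zeta_j)$ for the true trajectory started from $\zeta$ at time $i$. Choose $o_I\in I$ with $F(o_I)\ge\frac12\sup_IF$.

For $y\in\mathcal Z$, let $\Phi_y$ be the radial map about $y$ with profile $s\mapsto\min\{s,\,2(s-4\ell_0)_+\}$. It is 2-Lipschitz, equals $y$ within distance $4\ell_0$ of $y$, and is the identity beyond distance $8\ell_0$. By convexity it preserves $\mathcal Z$. The two modifications attached to a cell $I$ are:

- type 1: the map $\Phi_{o_I}$;
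- type 2: the map $\Phi_{y_I}+\xi_I\chi_Ie_I$.

Here $\xi_I\in\{0,1\}$ is a fair bit. The function $\chi_I$ equals 1 on the *plateau* $|\zeta-y_I|\le s_I$, and falls linearly to 0 across a surrounding *shell* of width $b'$. The radius $s_I$ is uniform in $[2\ell_0,3\ell_0]$. Since $\chi_I$ varies only where $\Phi_{y_I}$ is constant, the type 2 map is also 2-Lipschitz.

Let $N_I$ be the $8\ell_0$-neighborhood of $I$. It has diameter less than $\ell$ and meets at most $k_0=k_0(d+m)$ such neighborhoods. Mark each cell independently with type 1 or type 2, with probability $p=1/(16k_0T)$ each. A marked cell is *active* if $N_I$ meets neither $\mathcal D$ nor the neighborhood of another marked cell.

Let $\psi$ be the modification of the marked type on each active $N_I$, and the identity elsewhere. Then $\psi\in\Psi$. By (1), $\mathcal R$ is at least the expected variance of $J_\psi$ over the bits, given $\theta$, the marks and the radii.

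*Step 3: the variance due to time $j$.* This variance is the difference of two expectations of $RR'$, where $R$ and $R'$ are returns from independent initial states. The first expectation uses common bits, and the second uses independent bits.

Now redraw all bits and radii independently at each stage. In each expectation, the old and new processes can be coupled until two pairs with different time indices fall in the same $N_I$. By (3), this has probability at most $2T^2\ell/\sigma$. Redrawing thus changes the variance by at most $CB^2T^2\ell/\sigma$.

In the redrawn system, condition on the bits before time $j$ and average over those after time $j$. The return becomes a constant plus $\sum_I\xi_IX_I$, where the sum runs over the active cells of type 2 and $\xi_I$ is the bit at time $j$. Moreover,
$$|X_I-m_IY_I|\le2Bm'_I.$$
Here $m_I$ and $m'_I$ are the $\mu$-probabilities that the pair at time $j$ lies in the plateau and in the shell. The number $Y_I$ is the difference between the mean remaining returns after being sent to $y_I+e_I$ and to $y_I$.

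The bits at time $j$ contribute $\frac14\mathbb E\sum_IX_I^2$ to the variance. The radii at time $j$ are independent of the pair at time $j$, so $\mathbb E\sum_Im'_I\le b'/\ell_0=\sqrt{b/\ell}$. Therefore
$$\mathcal R\ge\tfrac14\,\mathbb E\sum_Im_I^2Y_I^2-CB^2\big(T^2\ell/\sigma+\sqrt{b/\ell}\big).\tag{11}$$
Note that $m_I^2$ is the probability that two trajectories from independent initial states both lie in the plateau of $I$ at time $j$.

*Step 4: a favorable event.* Given $\theta$ and two initial states for which $\mathcal A$ holds, we build a *plan* in the unmodified system, without looking at the marks.

1. Follow both trajectories up to time $i$.
2. If $i<j$, let $I_1$ be the cell of $\zeta_i$. Restart from $o_{I_1}$ at time $i$, and run until time $j$, reaching a pair $\zeta^\circ$. If $i=j$, set $\zeta^\circ=\zeta_i$ and ignore $I_1$ below.
3. Let $I_2$ be the cell of $\zeta^\circ$. From time $j$, run two trajectories to the end, one from $y_{I_2}$ and one from $y_{I_2}+e_{I_2}$.

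The policy generates at most two planned pairs per stage. By (3), planned pairs with different time indices are more than $\ell$ apart, except with probability $2T^2\ell/\sigma$.

Suppose that this separation holds and that $\operatorname{dist}(y_{I_2},\mathcal D)>\ell$. Then $N_{I_1}$ and $N_{I_2}$ are disjoint and miss $\mathcal D$. They contain planned pairs only of times $i$ and $j$, respectively.

Consider the event that $I_1$ has type 1, that $I_2$ has type 2, and that no other cell is marked whose neighborhood meets $N_{I_1}\cup N_{I_2}$ or contains a planned pair. Its probability is at least
$$p^2\big(1-2pk_0(2T+2)\big)\ge p^2/2.$$
On this event both actual trajectories follow the plan, whatever the bits and radii. They merge at time $i$ if $i<j$, and they lie in the plateau of $I_2$ at time $j$. Neither continuation meets another modification, so $Y_{I_2}=R_j(y_{I_2}+e_{I_2})-R_j(y_{I_2})$.

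Now average over the stages after $j$ using (10), and then over the stages $i+1,\dots,j$ using the choice of $o_{I_1}$. This gives
$$\mathbb E\sum_Im_I^2Y_I^2\ge\frac{p^2}2\Big(\frac H4-8B^2T^2\frac\ell\sigma\Big).\tag{12}$$

Equations (9), (11) and (12) bound $\Omega(3\delta)$, and Lemma 4.3 transfers the bound to $W_\delta$. ■

Theorems 4.4 and 4.7 combine as follows. Fix $d+m$, let $\mathcal X$ be convex, and let $f$ be stabilizable at every level with gain $\Gamma$. Suppose that some estimator, using $n'$ transitions placed in any way before $\theta$ is drawn, has mean square error at most $\varepsilon B^2/T^4$ on all systems that fit these transitions and have doubled Lipschitz constants.

Since $q\le Tn'\ell/\sigma$, we can choose $\ell$, then $\delta$, then $b$, and then $\alpha$ so that every remainder is $O(\varepsilon)$. All four are inverse polynomial in $n'$, $T$, $1/\varepsilon$, $1/\sigma$ and the known constants. The net of Corollary 4.5 then has polynomial size, and the kernel-based bound computed from it satisfies $\beta^2=O(\varepsilon)B^2$.

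## References

[1] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Computing bounds for kernel-based policy evaluation in reinforcement learning. Technical report, University of Liège, 2010.

[2] D. Ormoneit and S. Sen. Kernel-based reinforcement learning. *Machine Learning*, 49:161–178, 2002.

[3] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Inferring bounds on the performance of a control policy from a sample of trajectories. *IEEE ADPRL*, 2009.

[4] K. Asadi, D. Misra and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

[5] Z. Tang, Y. Feng, N. Zhang, J. Peng and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*, 2020.

[6] R. Fonteneau, D. Ernst, B. Boigelot and Q. Louveaux. Min max generalization for two-stage deterministic batch mode reinforcement learning: relaxation schemes. arXiv:1202.5298, 2012.

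[7] J. Park, N. Yang and N. Chandramoorthy. When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311, 2024.

[8] J. Louw and J.-P. Ortega. Learning the climate of dynamical systems with state-space systems. arXiv:2512.15530, 2025.

[9] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[10] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields*, 149:223–259, 2011.

[11] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz and R. Tedrake. Provable guarantees for generative behavior cloning: bridging low-level stability and high-level behavior. *NeurIPS*, 2023.

[12] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

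[13] J. Vignes. A stochastic arithmetic for reliable scientific computation. *Mathematics and Computers in Simulation*, 35:233–261, 1993.

[14] K. Chua, R. Calandra, R. McAllister and S. Levine. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS*, 2018.

[15] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208:383–416, 2013.
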